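\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip,tikz}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}

\title{Limits of Iterated Line Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the limit of a graph sequence under repeated application of the line graph operation $L$. One application can turn a sparse sequence into a dense one, but from the second application onwards the graphon is zero. We show that there is nevertheless a non-trivial limit, in the sense of action convergence, and that it is universal. For arbitrary graphs $G_n$ and any $k_n\to\infty$, the graphs $L^{k_n}(G_n)$ converge to one explicit Markov space $\Omega$ if and only if their average degree tends to infinity. The space $\Omega$ is a fixed point of the line graph operation on Markov spaces, and its spectrum is $\{0,\frac12,\frac34,\frac78,\dots\}\cup\{1\}$. Stars, dense graphs and cubic graphs all lead to it. The proof uses an inequality between neighbouring degrees that holds at every node of every iterated line graph. The same inequality gives the growth of the number of nodes of $L^k(G)$ for fixed $G$, in which factors such as $1/(k\log k\log\log k)$ appear.
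\end{abstract}

\section{Introduction}

In this paper we find the graph limit that is reached by taking line graphs again and again. The line graph $L(G)$ has the edges of $G$ as its nodes, two of them being adjacent when they have a common end. \citet{KO24} proposed to study a sparse sequence $\{G_n\}_n$ through the graphon of $\{L(G_n)\}_n$. They showed that the line graphs are dense exactly when $\{G_n\}_n$ has the \emph{square-degree property} $\sum d(v)^2\ge c\,(\sum d(v))^2$, and they asked which other transformations reveal new structures that converge. Their work treats $L$ as a map between classes of graph sequences. We ask where this map leads when it is iterated, and what the limit remembers of the original graphs.

Graphons cannot answer this question, because the graphon of $L^k(G_n)$ is zero for every $k\ge2$ (Lemma~\ref{lem:zero}). The theory of bounded degree limits does not apply either, because $L$ roughly doubles the degrees. We use the action convergence of \citet{BS22}, which extends both theories. It compares two graphs through the joint distributions of functions on the nodes and their averages over neighbours.

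Our starting point is a way of looking back from $L^j(G)$ to $G$. Passing $j$ times from an edge to one of its ends, chosen by a fair coin, assigns to each node of $L^j(G)$ a probability distribution on the nodes of $G$. Adjacent nodes receive nearly the same distribution. So $L^j(G)$ can be cut, at the cost of few edges, into pieces that each lie over a single node of $G$. When degrees are large, most nodes of a piece are built from small subtrees of $G$. These look alike in all graphs whose neighbouring degrees are nearly equal, and we prove that iterating $L$ produces this condition by itself.

\begin{figure}[!ht]
\centering
\begin{tikzpicture}[level distance=2cm,
 level 1/.style={sibling distance=6.8cm},
 level 2/.style={sibling distance=5.2cm},
 every node/.style={draw,rounded corners,align=center,font=\small}]
\node {$\{L^{k_n}(G_n)\}_n$}
 child {node {$k_n=1$\\ disjoint clique graphons}}
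 child {node {$k_n\to\infty$\\ zero graphon}
  child {node[text=blue] {average degree $\to\infty$\\ limit $\Omega$}
   child {node[text=blue] {e.g.\ $G_n$ dense, cubic\\ or square-degree}}}
  child {node[text=blue] {otherwise\\ no convergence to $\Omega$}
   child {node[text=blue] {e.g.\ $G_n$ a cycle}}}};
\end{tikzpicture}
\caption{Limits of iterated line graphs. Blue text denotes results of Section~\ref{sec:main}.}
\label{fig:summary}
\end{figure}

Our main result, Theorem~\ref{thm:main}, is summarised in Figure~\ref{fig:summary}. There is one limit object $\Omega$ such that, for all graphs $G_n$ and all $k_n\to\infty$,
\[
L^{k_n}(G_n)\to\Omega
\quad\Longleftrightarrow\quad
\text{the average degree of $L^{k_n}(G_n)$ tends to infinity.}
\]
Nothing is assumed about $G_n$, and $k_n$ may grow arbitrarily slowly. In particular $L^k(G)\to\Omega$ for every fixed connected graph $G$ other than a path, a cycle or the claw $K_{1,3}$. By the theorem of \citet{Whitney32}, each term of this sequence determines $G$. The limit does not depend on $G$ at all.

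The number of nodes does retain information about $G$, and Theorem~\ref{thm:count} describes it. The size of $L^k(G)$ is governed by the nodes of maximum degree in the much earlier graph $L^{\lfloor\log_2k\rfloor}(G)$. Repeating this reduction gives an expansion in iterated logarithms.

Section~\ref{sec:prelim} gives the background. In Section~\ref{sec:omega} we construct $\Omega$ and show that it attracts every Markov space under an idealised line graph operation. Section~\ref{sec:regular} shows that the true operation becomes close to the idealised one, and Section~\ref{sec:main} combines the two results. We count nodes in Section~\ref{sec:count}.

\section{Notation and Preliminaries}\label{sec:prelim}

Graphs are finite and simple. We write $d(u)$ for the degree of $u$ and $u\sim v$ for adjacency. The average degree $\bar d(G)$ is taken over the non-isolated nodes. A single node counts as a path. For probability measures, $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$.

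\subsection{Iterated line graphs}

Let $L^0(G)=G$ and $L^{k+1}(G)=L(L^k(G))$. An edge $uv$, viewed as a node of the line graph, has degree
\begin{equation}\label{eq:deg}
d(uv)=d(u)+d(v)-2 .
\end{equation}

\begin{lemma}\label{lem:zero}
If $k\ge2$ and $L^k(G)$ has $N$ nodes, then its degrees are at most $\sqrt{32N}$. Hence such graphs converge to the zero graphon as $N\to\infty$.
\end{lemma}
\begin{proof}
Let $\Delta$ be the maximum degree of $L^{k-1}(G)$. This graph is a line graph, so it has a clique on at least $\Delta/2+1$ nodes. Thus $N\ge\Delta^2/8$, and the degrees of $L^k(G)$ are at most $2\Delta$.
\end{proof}

A non-empty graph is \textbf{prolific} if none of its components is a path, a cycle or a claw. The next lemma is well known.

\begin{lemma}\label{lem:prolific}
If $G$ is prolific, then every $L^k(G)$ is prolific and has minimum degree at least $c2^k$, where $c=c(G)>0$.
\end{lemma}
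\begin{proof}
Each component of $G$ has an edge with $d(u)+d(v)\ge5$. Its line graph therefore contains a triangle and a node of degree at least $3$, and so is prolific. In a prolific graph the nodes of degree at most $2$ induce disjoint paths, each containing at most one leaf. By \eqref{eq:deg}, taking the line graph lowers $\sum_u\max(3-d(u),0)$ by at least one for each such path. So the minimum degree $\delta$ eventually reaches $3$. After that, $\delta-2$ at least doubles at every step.
\end{proof}

\begin{theorem}[\citealp{HH99}]\label{thm:HH}
Let $G$ be connected and not a path, and let $\Delta_k$ be the maximum degree of $L^k(G)$. Then $\Delta_{k+1}=2\Delta_k-2$ for all sufficiently large $k$.
\end{theorem}

We use Theorem~\ref{thm:HH} only in Section~\ref{sec:count}.

\subsection{Markov spaces}

\begin{definition}[\citealp{Lovasz21}]
A \textbf{Markov space} is a standard Borel space $X$ with a symmetric probability measure $\eta_X$ on $X\times X$, called the edge measure. We write $\eta_X(dx,dy)=\pi_X(dx)P_X(x,dy)$, where $\pi_X$ is the marginal and $P_X$ is a Markov kernel. We put $P_Xf(x)=\int f(y)P_X(x,dy)$.
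\end{definition}

A graph with at least one edge is a Markov space, with $\eta$ uniform on the ordered pairs of adjacent nodes. Then $\pi$ is proportional to the degree and $P$ is simple random walk.

Let $T$ be a finite tree. A \textbf{$T$-walk} on $X$ is the random map $V(T)\to X$ in which a root receives a value with law $\pi_X$, and every other node receives its value by an independent step of $P_X$ from the value of its parent. Since $\eta_X$ is symmetric, the law does not depend on the root. A \textbf{cherry} is a triple $(x,x',x'')$ in which $x$ has law $\pi_X$ and $x',x''$ are independent steps from $x$. We denote its law by $\kappa_X$. The definition of a cherry also makes sense for measures $\eta$ that are not symmetric.

\begin{lemma}\label{lem:tv}
Let $\eta,\tilde\eta$ be probability measures on $S\times S$, where $S$ is finite. Their cherry laws satisfy $\|\kappa-\tilde\kappa\|\le5\|\eta-\tilde\eta\|$.
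\end{lemma}
\begin{proof}
Put $\delta=\|\eta-\tilde\eta\|$. The first marginals satisfy $\|\pi-\tilde\pi\|\le\delta$. The triangle inequality then gives $\sum_x\pi(x)\|P(x,\cdot)-\tilde P(x,\cdot)\|\le2\delta$. Couple $x$, $x'$ and $x''$ in turn.
\end{proof}

\subsection{Action convergence}

\begin{definition}[\citealp{BS22}]
An \textbf{$r$-profile} of $X$ is the law under $\pi_X$ of $(f,P_Xf)$, for some measurable $f:X\to[-1,1]^r$. Let $\mathcal S_r(X)$ be the set of $r$-profiles, and put
\[
d_M(X,Y)=\sum_{r\ge1}2^{-r}d_H\big(\mathcal S_r(X),\mathcal S_r(Y)\big),
\]
where $d_H$ is the Hausdorff distance induced by the L\'evy--Prokhorov metric on probability measures on $\mathbb R^{2r}$. We write $X_n\to X$ if $d_M(X_n,X)\to0$.
\end{definition}

This is action convergence of the random walk operators. The function $d_M$ is a pseudometric bounded by $1$.

A measurable map $\phi:X\to Y$ is a \textbf{factor} if it carries $\pi_X$ to $\pi_Y$, and $P_X(x,\cdot)$ to $P_Y(\phi(x),\cdot)$ for almost every $x$. In that case $\mathcal S_r(Y)\subset\mathcal S_r(X)$. The \textbf{defect} of a measurable map $\theta:X\to Y$ is $\|\theta_*\kappa_X-\kappa_Y\|$, where $\theta$ acts on each entry of the cherry. Factors have defect zero.

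\begin{lemma}\label{lem:defect}
If there are maps $X\to Y$ and $Y\to X$ of defect at most $\delta$, then $d_M(X,Y)\le4\delta^{1/3}$.
\end{lemma}
\begin{proof}
We may assume $\delta\le1$. Let $\theta:X\to Y$ be the first map, let $f:Y\to[-1,1]^r$, and put $g=P_Yf$. For a cherry $(x,x',x'')$ of $X$,
\begin{equation}\label{eq:second}
\int\big|P_X(f\circ\theta)-g\circ\theta\big|^2d\pi_X
=\E\big\langle f(\theta x')-g(\theta x),\,f(\theta x'')-g(\theta x)\big\rangle .
\end{equation}
The inner product lies in $[-4r,4r]$. It would have mean zero if $(\theta x,\theta x',\theta x'')$ had law $\kappa_Y$. So \eqref{eq:second} is at most $8r\delta$. Moreover, the law of $(f,g)\circ\theta$ is within $\delta$ of the profile of $f$ in total variation. By Markov's inequality, the profiles of $f\circ\theta$ and $f$ are at distance at most $(8r\delta)^{1/3}+\delta\le3(r\delta)^{1/3}$. The same holds with $X$ and $Y$ exchanged, and $3\sum_r2^{-r}r^{1/3}\le3\cdot2^{1/3}<4$.
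\end{proof}

\subsection{Related work}

\subsubsection{Limits of line graphs}
\citet{Janson16} proved that the graphon limits of line graphs are the disjoint clique graphons. \citet{KO24,KO25} used them to model sparse graphs with hubs, and \citet{HR26} study spectral convergence of sparse bipartite graphs through graphons of line graphs. These works concern a single application of $L$.

\citet{BS22} proved a compactness theorem for action convergence, which supplies limits along subsequences. It does not show that a given sequence converges, and it does not identify the limit. They also used inverse limits to treat towers of graphs that map onto one another. We construct $\Omega$ as an inverse limit too. The graphs $L^{k_n}(G_n)$, however, come with no such maps, and the work lies in building approximate ones.

\subsubsection{Iterated line graphs}
\citet{RW65} showed that paths, cycles and the claw are the only connected graphs whose iterated line graphs stay bounded in size. Later work follows individual parameters of $L^k(G)$ for fixed $G$, such as the diameter \citep{NKS96} and the maximum degree \citep{HH99}. The sequence $|V(L^k(G))|$ is the subject of Graham's tree reconstruction conjecture \citep{CKS18}. The standard estimates for it replace every degree by the minimum or the maximum degree, and in general they differ by a factor exponential in $k$. We know of no earlier work that determines a graph limit of iterated line graphs.

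\subsubsection{Vines and hyperfiniteness}
Our proof borrows three ideas. The nested trees in Lemma~\ref{lem:vine} are, when $T_0$ is a single node, the regular vines introduced in statistics by \citet{BC02}. The choice of a root in Lemma~\ref{lem:theta} is correlated sampling \citep{KT02}, in the form with exponential variables described by \citet{AS19}. Finally, for bounded degree graphs that can be cut into small pieces by deleting few edges, local convergence implies local-global convergence \citep{Elek12,HLS14}. Section~\ref{sec:forget} follows the same principle, although neither the degrees nor the pieces are bounded here.

\section{A limit that is its own line graph}\label{sec:omega}

In this section we define a line graph operation on Markov spaces and construct a fixed point $\Omega$. We then show in Theorem~\ref{thm:attract} that the iterates of every Markov space approach $\Omega$ at a uniform exponential rate.

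\subsection{Line spaces}

\begin{definition}[\bf Line space]
The points of the \textbf{line space} $\Lambda X$ are the pairs $(\{x,y\},s)$, where $\{x,y\}$ is an unordered pair of points of $X$, possibly equal, and $s\in[0,1]$ is a label. Its edge measure is the law of
\[
\big((\{x,x'\},s'),\ (\{x,x''\},s'')\big),
\]
where $(x,x',x'')$ is a cherry of $X$ and $s',s''$ are independent uniform labels. The same construction without labels is denoted by $\Lambda_0X$.
\end{definition}

A step from $(\{x,y\},s)$ keeps one of $x,y$, chosen by a fair coin. It replaces the other by a step of $P_X$ from the kept point, and it draws a new label. It follows that a factor $\phi:X\to Y$, applied to both entries of a pair, gives a factor $\Lambda\phi:\Lambda X\to\Lambda Y$. Forgetting the labels gives a factor $\Lambda^jX\to\Lambda_0^jX$.

For a $d$-regular graph $G$ with $d\ge2$, the edge measures of $\Lambda_0G$ and $L(G)$ differ by $1/d$. For an irregular graph such as a star they can be far apart. We deal with this in Section~\ref{sec:regular}.

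\begin{lemma}\label{lem:vine}
Let $T_0$ be a finite tree. There are random trees $T_1,\dots,T_j$, whose law depends only on $T_0$, with the following properties.
\begin{enumerate}
\item The nodes of $T_i$ are the edges of $T_{i+1}$, and adjacent nodes of $T_i$ have a common end in $T_{i+1}$. In particular $T_i$ has $|V(T_0)|+i$ nodes.
\item Let $X$ be any Markov space. Given the trees, take a $T_j$-walk on $X$ and independent uniform labels for the nodes of $T_0,\dots,T_{j-1}$. For $i=j-1,\dots,0$, give each node of $T_i$ the value formed by the pair of values at its two ends and its own label. Then the values on $T_0$ form a $T_0$-walk on $\Lambda^jX$. Without labels they form a $T_0$-walk on $\Lambda_0^jX$.
\end{enumerate}
\end{lemma}
\begin{proof}
First let $j=1$, and grow $T_0$ one leaf at a time. For the first node, let $T_1$ be a single edge. When a leaf is attached to a node $e$ of $T_0$, choose an end of the edge $e$ of $T_1$ by a fair coin and attach a new pendant edge there. Extending the $T_1$-walk along this edge and drawing a new label is exactly one step of $P_{\Lambda X}$ from the value at $e$. For general $j$, apply this case to $\Lambda^{j-1}X$ and use induction, starting from $T_1$.
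\end{proof}

By the first property, the nodes of a subtree of $T_i$ are the edges of a subtree of $T_{i+1}$. So each node $z$ of $T_0$ determines, by repeatedly taking ends, a subtree of $T_j$ with $j+1$ nodes. We denote it by $T(z)$.

\subsection{The space $\Omega$}

Let $\Omega_0$ be the Markov space with one point, and let $\Omega_{j+1}=\Lambda\Omega_j$. Then $\Omega_1$ is $[0,1]$ with the uniform edge measure. This is the constant graphon $1$, the limit of the line graphs of stars. The constant map $\Omega_1\to\Omega_0$ is a factor, and applying $\Lambda$ repeatedly gives factors $\Omega_{j+1}\to\Omega_j$.

\begin{definition}
The Markov space $\Omega$ is the inverse limit of $\Omega_0\leftarrow\Omega_1\leftarrow\Omega_2\leftarrow\cdots$. Its edge measure is the Kolmogorov extension of the measures $\eta_{\Omega_j}$.
\end{definition}

A point of $\Omega$ is an infinite binary tree with unordered children and labelled nodes, in which labels may repeat. Unfolding the definition gives the following description of a step. Follow a random ray $a_0,a_1,\dots$ down from the root, using fair coins. Create nodes $b_0,b_1,\dots$ with new uniform labels, and let the children of $b_i$ be $b_{i+1}$ and the subtree at $a_{i+1}$. The new point is the tree rooted at $b_0$.

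\begin{proposition}\label{prop:omega}
The spaces $\Lambda\Omega$ and $\Omega$ are isomorphic. The spectrum of $P_\Omega$ on $L^2(\pi_\Omega)$ is $\{1-2^{-i}:i\ge0\}\cup\{1\}$. Each of these numbers has a bounded eigenfunction.
\end{proposition}
\begin{proof}
Let $p_j:\Omega\to\Omega_j$ be the projection, and regard functions on $\Omega_j$ as functions on $\Omega$. If $f$ is bounded on $\Omega_j$ and $g$ is bounded on $\Omega_i$ with $i\ge j$, then
\[
\int g(x)f(y)\,d\eta_\Omega=\int g\,P_{\Omega_j}f\,d\pi_\Omega ,
\]
because $\Omega_i\to\Omega_j$ is a factor. Such functions $g$ are dense in $L^2(\pi_\Omega)$. So $P_\Omega f=P_{\Omega_j}f$, and $p_j$ is a factor.

The factors $\Lambda p_j:\Lambda\Omega\to\Omega_{j+1}$ are compatible. They therefore define a Borel map $\Lambda\Omega\to\Omega$ that preserves the edge measure. In a compatible sequence of unordered pairs, entries that differ at one level differ at all later levels. Such a sequence comes from exactly one unordered pair of points of $\Omega$, so the map is a bijection.

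Define $A:L^2(\pi_X)\to L^2(\pi_{\Lambda X})$ by $Af(\{x,y\},s)=\frac12(f(x)+f(y))$. Then
\[
AA^*=P_{\Lambda X}\qquad\text{and}\qquad A^*A=\tfrac12(I+P_X).
\]
These operators have the same non-zero spectrum, and $A$ carries the corresponding eigenfunctions of the second to those of the first. Also $P_{\Lambda X}$ annihilates every mean zero function of the label. By induction, $P_{\Omega_j}$ has spectrum $\{1-2^{-i}:0\le i<j\}\cup\{1\}$, with a bounded eigenfunction for each value. The spaces $L^2(\pi_{\Omega_j})$ are invariant under the self-adjoint operator $P_\Omega$ and have dense union. This gives the spectrum of $P_\Omega$.
\end{proof}

\subsection{Iterated line spaces forget their origin}\label{sec:forget}

Every space $\Lambda^jY$ has $\Omega_j$ as a factor. The next lemma gives an approximate factor in the opposite direction.

\begin{lemma}\label{lem:theta}
For every Markov space $Y$ and every $j\ge0$ there is a map $\theta:\Omega_{j+1}\to\Lambda^jY$ of defect at most $\delta_j=\sqrt{(j+2)2^{3-j}}$.
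\end{lemma}
\begin{proof}
We view $\Omega_{j+1}$ as $\Lambda^j\Omega_1$ and use Lemma~\ref{lem:vine}. A $T_j$-walk on $\Omega_1$ consists of independent uniform labels on the nodes of $T_j$. Almost surely all labels are distinct. So the labelled tree $T(z)$ can be read off from almost every point $z\in\Lambda^j\Omega_1$.

\emph{Weights.} Define a finitely supported probability vector $w_z$ on $[0,1]$ recursively. For $z\in\Omega_1$ it is the point mass at $z$, and
\[
w_{(\{x,y\},s)}=\tfrac12(w_x+w_y).
\]
It is supported on the labels of $T(z)$. As a function on the nodes of $T_j$, it depends only on the trees $T_0,\dots,T_j$.

Let $e_i=\E\|w_z-w_{z'}\|_2^2$, where $(z,z')$ is drawn from the edge measure of $\Lambda^i\Omega_1$ and the norm is taken with respect to counting measure. Then $e_0=2$. For a cherry $(x,x',x'')$ of $\Lambda^i\Omega_1$ put $\xi'=w_{x'}-w_x$ and $\xi''=w_{x''}-w_x$. Given $x$, these vectors are independent with the same law. The expected squared norm of a sum of $t$ such vectors is $te_i+t(t-1)\E\langle\xi',\xi''\rangle$. This is non-negative for all $t$, so $\E\langle\xi',\xi''\rangle\ge0$. Hence
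\[
e_{i+1}=\tfrac14\E\|\xi'-\xi''\|_2^2\le\tfrac12e_i .
\]
For an edge $(z,z')$ of $\Lambda^j\Omega_1$, the two supports together have $j+2$ points by Lemma~\ref{lem:vine}. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:l1}
\E\|w_z-w_{z'}\|_1\le\sqrt{(j+2)2^{1-j}}=\delta_j/2 .
\end{equation}

\emph{Roots.} Use a fixed measurable map to turn the label of each node $b$ of $T_j$ into a standard exponential variable $R_b$ and an independent uniform variable $U_b$. Let $a(z)$ be the node $b$ of $T(z)$ that minimises $R_b/w_z(b)$.

Condition on the trees, and put $w^-=\min(w_z,w_{z'})$ and $w^+=\max(w_z,w_{z'})$. We have $a(z)=a(z')=a$ whenever $R_a/w^-(a)<R_b/w^+(b)$ for all $b\ne a$. This event has probability at least $w^-(a)/\sum_bw^+(b)$. With $\tau=\frac12\|w_z-w_{z'}\|_1$, summing over $a$ shows that the roots agree with probability at least $(1-\tau)/(1+\tau)\ge1-2\tau$. By \eqref{eq:l1}, a cherry $(z,z',z'')$ of $\Lambda^j\Omega_1$ therefore satisfies
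\begin{equation}\label{eq:roots}
\Pr[a(z)=a(z')=a(z'')]\ge1-\delta_j .
\end{equation}

\emph{The map.} Choose measurable functions $F_0$ and $F$ such that, for uniform $U$, the variable $F_0(U)$ has law $\pi_Y$ and $F(y,U)$ has law $P_Y(y,\cdot)$. Root $T(z)$ at $a=a(z)$. Put $y_a=F_0(U_a)$, and put $y_b=F(y_c,U_b)$ when $c$ is the parent of $b$. Obtain $\theta(z)\in\Lambda^jY$ from $z$ by replacing the label of each node $b$ of $T(z)$ by $y_b$ and keeping all other labels. On the remaining null set, let $\theta$ be constant.

Now generate a cherry $(z,z',z'')$ by Lemma~\ref{lem:vine}, and apply the same rule to the whole tree $T_j$, rooted at $a(z)$. Given the trees, this root is independent of the variables $U_b$ and of the labels on $T_0,\dots,T_{j-1}$. So the rule produces a $T_j$-walk on $Y$ that is independent of those labels. By Lemma~\ref{lem:vine}, the resulting triple has law exactly $\kappa_{\Lambda^jY}$.

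The trees $T(z)$, $T(z')$ and $T(z'')$ are subtrees of $T_j$. When their roots agree, parents in each of them are the same as parents in $T_j$, and the triple equals $(\theta z,\theta z',\theta z'')$. The result follows from \eqref{eq:roots}.
\end{proof}

\begin{theorem}\label{thm:attract}
For every Markov space $X$ and every $j\ge1$,
\[
d_M(\Lambda^jX,\Omega)\le7\left(\frac{j+1}{2^j}\right)^{1/6}.
\]
In particular, if $X$ is isomorphic to $\Lambda X$, then $d_M(X,\Omega)=0$.
\end{theorem}
\begin{proof}
Let $X$ and $X'$ be Markov spaces. The constant map $X\to\Omega_0$ gives a factor $\Lambda^jX\to\Omega_j$. Lemma~\ref{lem:theta} with $Y=\Lambda X'$ gives a map $\Omega_j\to\Lambda^jX'$ of defect at most $\delta_{j-1}$. Their composition has the same defect. By symmetry and Lemma~\ref{lem:defect}, $d_M(\Lambda^jX,\Lambda^jX')\le4\delta_{j-1}^{1/3}$. Take $X'=\Omega$ and use Proposition~\ref{prop:omega}.
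\end{proof}

\section{Iterated line graphs are locally regular}\label{sec:regular}

To compare $L$ with $\Lambda_0$ we need neighbouring degrees to be nearly equal. Each application of $L$ shifts weight towards nodes of high degree, so an exceptional set that is negligible at one step may dominate later. We avoid this difficulty by proving an inequality that has no exceptional set.

\subsection{No degree is far above the average over its neighbours}

\begin{lemma}\label{lem:pointwise}
For every graph $G$, every $k\ge0$ and every node $u$ of $L^k(G)$,
\[
h(u):=\sum_{v\sim u}\big(d(u)-d(v)\big)\le2^{1-k}d(u)^2+3d(u).
\]
That is, the neighbours of $u$ have average degree at least $(1-2^{1-k})d(u)-3$.
\end{lemma}
\begin{proof}
We always have $h(u)\le d(u)(d(u)-1)$. This settles the case $k=0$ and the case $d(u)\le2$. Since the line graph of a claw is a triangle, we may assume that no component of $G$ is a claw.

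By \eqref{eq:deg}, every edge $uv$ satisfies
\begin{align}
h(uv)&=\sum_{w\sim u}\big(d(v)-d(w)\big)+\sum_{w\sim v}\big(d(u)-d(w)\big)\notag\\
&=h(u)+h(v)-\big(d(u)-d(v)\big)^2 .\label{eq:h}
\end{align}
Put $x=d-2$, so that $x(uv)=x(u)+x(v)$. We prove by induction on $k$ that
\begin{equation}\label{eq:ind}
h(u)\le2^{1-k}x(u)^2+3x(u)
\end{equation}
for all nodes $u$ of $L^k(G)$ with $x(u)\ge1$. This implies the lemma.

Let $k=0$. If $x(u)\ge2$, then $h\le x^2+3x+2\le2x^2+3x$. If $x(u)=1$, then some neighbour of $u$ is not a leaf, so $h(u)\le5$ as required.

For the induction step, let $uv$ be an edge of $L^k(G)$ with $x(u)+x(v)\ge1$ and $x(u)\ge x(v)$. Then $x(u)\ge1$, so \eqref{eq:ind} holds at $u$. It also holds at $v$:
\begin{itemize}
\item if $x(v)\ge1$, this is the induction hypothesis;
\item if $x(v)=0$, then $h(v)\le(2-3)+(2-1)=0$;
\item if $x(v)=-1$, then $d(u)\ge4$ and $h(v)\le-3$.
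\end{itemize}
Now \eqref{eq:h} gives
\begin{align*}
h(uv)&\le2^{1-k}\big(x(u)^2+x(v)^2\big)-\big(x(u)-x(v)\big)^2+3x(uv)\\
&=2^{-k}x(uv)^2-(1-2^{-k})\big(x(u)-x(v)\big)^2+3x(uv),
\end{align*}
which proves \eqref{eq:ind} for $k+1$.
\end{proof}

\subsection{Line graphs of balanced graphs are close to line spaces}

For a graph $\Gamma$ put $Z_p(\Gamma)=\sum_ud(u)^p$. For an integer $p\ge0$ define two probability measures on the ordered pairs of adjacent nodes:
\[
\zeta_p(u,v)=\frac{d(u)^p}{Z_{p+1}},\qquad
\eta_p(u,v)=\frac{d(u)^p+d(v)^p}{2Z_{p+1}} .
\]
Let $\Gamma^{[p]}$ be the Markov space with edge measure $\eta_p$. Thus $\Gamma^{[0]}$ is the graph $\Gamma$ itself.

\begin{definition}[\bf Balanced sequences]
A sequence $\{\Gamma_n\}_n$ is \textbf{$p$-balanced} if, for $(u,v)$ with law $\eta_p$, we have $d(u)\to\infty$ and $d(v)/d(u)\to1$ in probability.
\end{definition}

For a $p$-balanced sequence the density of $\zeta_p$ with respect to $\eta_p$ tends to $1$ in probability. Hence
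\begin{equation}\label{eq:zeta}
\|\zeta_p-\eta_p\|\to0 .
\end{equation}

\begin{lemma}\label{lem:balanced}
Let $\Gamma_n=L^{i_n}(G_n)$ with $i_n\to\infty$, and let $p\ge2$. If $Z_{p+1}(\Gamma_n)/|V(\Gamma_n)|\to\infty$, then $\{\Gamma_n\}_n$ is $p$-balanced.
\end{lemma}
\begin{proof}
H\"older's inequality gives $Z_p/Z_{p+1}\le(|V|/Z_{p+1})^{1/(p+1)}\to0$. The left side is the mean of $1/d(u)$ under $\zeta_p$, and $\eta_p$ is the symmetrisation of $\zeta_p$. So $\max(d(u),d(v))\to\infty$ in probability under $\eta_p$.

Multiply the inequality of Lemma~\ref{lem:pointwise} by $d(u)^{p-1}$ and sum over $u$. This gives
\[
\sum_{uv\in E(\Gamma_n)}\big(d(u)-d(v)\big)\big(d(u)^{p-1}-d(v)^{p-1}\big)
\le2^{1-i_n}Z_{p+1}+3Z_p=o(Z_{p+1}).
\]
Every term on the left is non-negative. If $d(v)\le(1-\varepsilon)d(u)$, the term is at least $\varepsilon^2d(u)^p\ge\frac12\varepsilon^2(d(u)^p+d(v)^p)$. For each $\varepsilon>0$, such edges therefore have $\eta_p$-measure $o(1)$.
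\end{proof}

For finite Markov spaces we write $X_n\approx Y_n$ if $\|\eta_{X_n}-\eta_{Y_n}\|\to0$, where both spaces are extended to the union of their point sets. By Lemmas~\ref{lem:tv} and \ref{lem:defect},
\begin{equation}\label{eq:approx}
X_n\approx Y_n\quad\Longrightarrow\quad
\Lambda_0X_n\approx\Lambda_0Y_n\ \text{ and }\ d_M(X_n,Y_n)\to0 .
\end{equation}
We also need a bound on moments. By convexity, every graph satisfies
\begin{equation}\label{eq:moment}
Z_{p+1}(L(\Gamma))\le\sum_{uv\in E(\Gamma)}\big(d(u)+d(v)\big)^{p+1}\le2^pZ_{p+2}(\Gamma).
\end{equation}

\begin{lemma}\label{lem:step}
Let $p\ge0$ and let $\{\Gamma_n\}_n$ be $(p+1)$-balanced. Then $\{L(\Gamma_n)\}_n$ is $p$-balanced, and $L(\Gamma_n)^{[p]}\approx\Lambda_0\big(\Gamma_n^{[p+1]}\big)$.
\end{lemma}
\begin{proof}
Let $\nu$ be the cherry law of $\zeta_{p+1}$. It gives mass $d(u)^p/Z_{p+2}(\Gamma_n)$ to each triple $(u,v,w)$ with $v\sim u\sim w$. By \eqref{eq:zeta} and Lemma~\ref{lem:tv}, it is within $o(1)$ of the cherry law of $\Gamma_n^{[p+1]}$. Under $\nu$ we have $d(u)\to\infty$, $d(v)/d(u)\to1$ and $d(w)/d(u)\to1$ in probability. In particular $\nu(v=w)\to0$.

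The map $(u,v,w)\mapsto(uv,uw)$ identifies the triples with $v\ne w$ with the ordered edges of $L(\Gamma_n)$. Let $\nu'$ be the edge measure of $L(\Gamma_n)^{[p]}$, viewed on triples. By \eqref{eq:moment},
\[
\frac{d\nu'}{d\nu}(u,v,w)\ge\frac{d(uv)^p+d(uw)^p}{2\,(2d(u))^p}\,\mathbf 1_{\{v\ne w\}} .
\]
The right side tends to $1$ in $\nu$-probability. Hence $\|\nu-\nu'\|=\int(1-d\nu'/d\nu)_+\,d\nu\to0$. The same map carries the cherry law of $\Gamma_n^{[p+1]}$ to the edge measure of $\Lambda_0(\Gamma_n^{[p+1]})$, which proves the second claim. The first follows because $d(uv)\to\infty$ and $d(uw)/d(uv)\to1$ in probability under $\nu$, and so also under $\nu'$.
\end{proof}

\section{Converging sequences of iterated line graphs}\label{sec:main}

It remains to pass from $\Lambda_0$ to $\Lambda$. For a finite Markov space put
\[
\alpha(X)=\sum_x\max_y\eta_X(x,y)=\sum_x\pi_X(x)\max_yP_X(x,y).
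\]
When $\alpha(X)$ is small, the labels can be drawn once and then kept fixed.

\begin{lemma}\label{lem:labels}
Let $X_n$ be finite Markov spaces with $\alpha(X_n)\to0$. Then for each fixed $j$ we have $d_M(\Lambda_0^jX_n,\Lambda^jX_n)\to0$.
\end{lemma}
\begin{proof}
Write $X=X_n$ and $\alpha=\alpha(X)$. Forgetting labels is a factor, so $\mathcal S_r(\Lambda_0^jX)\subset\mathcal S_r(\Lambda^jX)$. For the other direction, let $f:\Lambda^jX\to[-1,1]^r$ have profile $\mu$, and put $g=Pf$. Implied constants below depend only on $j$ and $r$.

Give an independent uniform label to every point of $\Lambda_0^iX$, for $1\le i\le j$. Attaching these labels at every level defines a random map $\theta:\Lambda_0^jX\to\Lambda^jX$.

Let $T$ be a tree with $t$ nodes. Generating a $T$-walk on $X$ one node at a time shows that it is injective with probability at least $1-t^2\alpha$. Also $\max_y\pi_X(y)\le\alpha$. So two independent walks on trees with $t$ nodes have disjoint ranges with probability at least $1-t^2\alpha$. If the $T_j$-walk in Lemma~\ref{lem:vine} is injective, then distinct nodes of each $T_i$ have distinct values, and $\theta$ gives them independent labels. The same holds jointly for two injective walks with disjoint ranges. Averaging over $\theta$, we obtain two statements in total variation.
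\begin{enumerate}
\item The image of a cherry of $\Lambda_0^jX$ has law within $O(\alpha)$ of $\kappa_{\Lambda^jX}$.
\item The image of two independent points has law within $O(\alpha)$ of $\pi_{\Lambda^jX}\times\pi_{\Lambda^jX}$.
\end{enumerate}
By the first statement and \eqref{eq:second}, $\E_\theta\int|P(f\circ\theta)-g\circ\theta|^2d\pi=O(\alpha)$. Let $\mu_\theta$ be the law of $(f,g)\circ\theta$ for fixed $\theta$. By the second statement, $\E_\theta(\mu_\theta(B)-\mu(B))^2=O(\alpha)$ for every Borel set $B$.

Partition $[-1,1]^{2r}$ into $J$ cells of diameter at most $\varepsilon$. For some $\theta$, the integral above and all $J$ squared errors are $O(J\alpha)$. The profile of $f\circ\theta$ is then within $\varepsilon+o(1)$ of $\mu$, uniformly in $f$. As $\varepsilon$ and $r$ are arbitrary, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\{G_n\}_n$ be any sequence of graphs, let $k_n\to\infty$, and suppose that each $L^{k_n}(G_n)$ has an edge. Then $L^{k_n}(G_n)\to\Omega$ if and only if $\bar d(L^{k_n}(G_n))\to\infty$.
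\end{theorem}
\begin{proof}
\begin{enumerate}
\item First suppose that the average degree tends to infinity. Path components of $G_n$ give rise to paths in $L^{k_n}(G_n)$. These have at most as many edges as non-isolated nodes, so they hold a vanishing proportion of the edges. By \eqref{eq:approx} we may delete them, and the average degree still tends to infinity. For $i\ge1$, every component of $L^i(G_n)$ now contains a cycle. So there are no isolated nodes, and $|V(L^i(G_n))|$ is non-decreasing in $i\ge1$.

Fix $j\ge2$, and put $\Gamma_n=L^{k_n-j}(G_n)$ for large $n$. Applying \eqref{eq:moment} $j$ times gives
\[
\frac{Z_{j+1}(\Gamma_n)}{|V(\Gamma_n)|}\ge2^{-\binom j2}\,\frac{Z_1(L^{k_n}(G_n))}{|V(L^{k_n}(G_n))|}\to\infty .
\]
By Lemma~\ref{lem:balanced}, $\{\Gamma_n\}_n$ is $j$-balanced. Put $X_n=\Gamma_n^{[j]}$. Induction on $i\le j$, using Lemma~\ref{lem:step} and \eqref{eq:approx}, shows that $\{L^i(\Gamma_n)\}_n$ is $(j-i)$-balanced and that $L^i(\Gamma_n)^{[j-i]}\approx\Lambda_0^iX_n$. For $i=j$ this says
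\[
L^{k_n}(G_n)\approx\Lambda_0^jX_n .
\]
By \eqref{eq:zeta}, $\alpha(X_n)\le\E_{\zeta_j}[1/d(u)]+2\|\zeta_j-\eta_j\|\to0$. Now \eqref{eq:approx}, Lemma~\ref{lem:labels} and Theorem~\ref{thm:attract} give
\[
\limsup_{n\to\infty}d_M\big(L^{k_n}(G_n),\Omega\big)\le7\left(\frac{j+1}{2^j}\right)^{1/6}.
\]
Let $j\to\infty$.

\item Next suppose that $L^{k_n}(G_n)\to\Omega$, but that the average degree is at most $D$ along a subsequence. At least half of the non-isolated nodes then have degree at most $2D$. These nodes have $\pi$-measure at least $1/(2D)$.

On $\Omega$, let $f$ be the indicator that the label of the root is at most $1/(4D)$. Then $P_\Omega f\equiv1/(4D)$. Choose functions $f_n$ on $L^{k_n}(G_n)$ whose profiles converge to that of $f$. Rounding $f_n$ to $\{0,1\}$ changes $f_n$, and hence $Pf_n$, by $o(1)$ in $L^1(\pi)$. After rounding we thus have $Pf_n\to1/(4D)$ in probability. But at a node of degree at most $2D$, the value of $Pf_n$ is either $0$ or at least $1/(2D)$. This is a contradiction.\qedhere
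\end{enumerate}
\end{proof}

\paragraph{Examples}\ \\
By \eqref{eq:deg} and the Cauchy--Schwarz inequality, $\bar d(L(G))-2\ge2(\bar d(G)-2)$. Together with Lemma~\ref{lem:prolific}, this shows that $L^{k_n}(G_n)\to\Omega$ for all $k_n\to\infty$ in each of the following cases.
\begin{enumerate}
\item $G_n=G$ is a fixed prolific graph.
\item $\bar d(G_n)\ge2+\varepsilon$ for some $\varepsilon>0$. This includes all dense sequences and all $r$-regular graphs with $r\ge3$.
\item $\{G_n\}_n$ has the square-degree property and $|E(G_n)|\to\infty$, because the second case then applies to $L(G_n)$. This includes stars and the superlinear preferential attachment graphs considered by \citet{KO24}.
\end{enumerate}
Paths and cycles do not lead to $\Omega$.

\begin{remark}
No fixed number of iterations is enough. If $X_n\to\Omega$, then approximating the profile of a bounded eigenfunction shows that each $1-2^{-i}$ is a limit of spectral values of $P_{X_n}$. For a $d$-regular graph, each eigenvalue of the random walk on its line graph is $-1/(d-1)$ or $(d\lambda+d-2)/(2d-2)$, where $\lambda$ is an eigenvalue of the random walk on the graph. Starting from $L(K_{1,n})=K_n$, we see that for fixed $k$ the spectrum of $L^k(K_{1,n})$ stays away from $1-2^{-k}$ as $n\to\infty$.
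\end{remark}

\section{The number of nodes of an iterated line graph}\label{sec:count}

In this section the starting graph is fixed. An \textbf{orbit} is a sequence $\{H_k\}_{k\ge k_0}$ of prolific graphs with $H_{k+1}=L(H_k)$. The main example is $H_k=L^k(G)$. Let $H_k$ have $N_k$ nodes and maximum degree $\Delta_k$, and let $M_k$ be the subgraph induced by the nodes of degree $\Delta_k$. We write $|M_k|$ for its number of nodes. The positive constants $c,C$, and those implied by $O$ and $\asymp$, may depend on the orbit.

Apply Theorem~\ref{thm:HH} and Lemma~\ref{lem:prolific} to each component. They give $K$ and $\rho>0$ such that
\[
\Delta_k=2^{k+1}\rho+2\qquad(k\ge K),
\]
and they show that all degrees in $H_k$ lie between $c2^k$ and $C2^k$. We call $\rho$ the \textbf{rate} of the orbit. For $k\ge K$, the deficiency $y(u)=\Delta_k-d(u)$ of a node of $H_k$ is a non-negative integer, and
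\begin{equation}\label{eq:y}
y(uv)=y(u)+y(v).
\end{equation}
Hence $M_{k+1}=L(M_k)$. If $M_K$ has a prolific component, then $|M_k|\to\infty$. Otherwise $|M_k|$ is bounded. We normalise the counts by putting
\[
\Pi_k=\prod_{i=K}^{k-1}\frac{\Delta_i}2\asymp2^{\binom k2}\rho^k,\qquad
Q_k=\frac{N_k}{\Pi_k},\qquad q_k=\frac{|M_k|}{\Pi_k}.
\]
Both $Q_k$ and $q_k$ are positive and non-increasing.

\begin{lemma}\label{lem:flags}
Let $K\le j\le k$. Then $Q_k\ge q_j\exp(-Ck2^{-j})$. Moreover, if $Q_k>2q_j$, then $Q_{k+1}\le Q_k\exp(-c2^{-j})$.
\end{lemma}
\begin{proof}
A \emph{flag} is a sequence $u_j,\dots,u_k$ in which $u_i\in V(H_i)$, and $u_i$ is an end of $u_{i+1}$ for $i<k$. There are $2^{k-j}N_k$ flags.

Fix $u_j\in M_j$, and choose each $u_{i+1}$ uniformly among the edges at $u_i$. The number of flags starting at $u_j$ is $\E\prod_{i=j}^{k-1}d(u_i)$. By \eqref{eq:y}, Lemma~\ref{lem:pointwise} and the bound $d(u_i)\le C2^i$,
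\[
\E[y(u_{i+1})\mid u_i]=2y(u_i)+\frac{h(u_i)}{d(u_i)}\le2y(u_i)+C .
\]
Since $y(u_j)=0$, we get $\E y(u_i)\le C2^{i-j}$. The ratio $d(u_i)/\Delta_i=1-y(u_i)/\Delta_i$ is bounded away from zero, so it is at least $\exp(-C2^{-i}y(u_i))$. By Jensen's inequality, at least $\exp(-Ck2^{-j})\prod_{i=j}^{k-1}\Delta_i$ flags start at $u_j$. Summing over $M_j$ proves the first claim.

At most $|M_j|\prod_{i=j}^{k-1}\Delta_i$ flags start in $M_j$, and this is a proportion $q_j/Q_k$ of all flags. If $Q_k>2q_j$, then at least half of the flags have $y(u_j)\ge1$. By \eqref{eq:y}, $y(u_k)$ is the sum of $y(u_j)$ over the flags ending at $u_k$. So the average deficiency $\bar y_k$ in $H_k$ is at least $2^{k-j-1}$. The second claim follows from $Q_{k+1}=Q_k(1-\bar y_k/\Delta_k)$.
\end{proof}

\begin{theorem}\label{thm:count}
Consider an orbit with rate $\rho$, and let $k\to\infty$.
\begin{enumerate}
\item If $|M_k|\to\infty$, then
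\[
\frac{N_k}{2^{\binom k2}\rho^k}\asymp\frac{|M_j|}{2^{\binom j2}\rho^j},
\qquad\text{where } j=\lfloor\log_2k\rfloor .
\]
\item If $|M_k|$ is bounded, then
\[
\log_2N_k=\binom k2+k\log_2\rho-\tfrac12\big(\log_2k-\log_2\log_2k\big)^2+O(\log k).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $t_j$ be the least $k\ge j$ with $Q_k\le2q_j$. By the second claim of Lemma~\ref{lem:flags}, $t_j$ is finite and
\begin{equation}\label{eq:t}
t_j\le t_{j-1}+2+C2^j\log(q_{j-1}/q_j).
\end{equation}
\begin{enumerate}
\item The components of $M_j$ that are not prolific have $O(1)$ nodes in total. By Lemma~\ref{lem:prolific}, $|M_j|\ge c2^j|M_{j-1}|$, so $q_{j-1}/q_j$ is bounded. Then \eqref{eq:t} gives $t_j\le C2^j$. For $j=\lfloor\log_2k\rfloor$ and a large enough integer constant $b$, we have $t_{j-b}\le k$. Therefore $Q_k\le2q_{j-b}\le Cq_j$. The first claim of Lemma~\ref{lem:flags} gives $Q_k\ge cq_j$.
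\item Now $q_j\asymp1/\Pi_j$. Thus $\log_2q_j=-j^2/2+O(j)$ and $\log(q_{j-1}/q_j)=O(j)$, and \eqref{eq:t} gives $t_j\le Cj2^j$. Take $j=\lfloor\log_2k-\log_2\log_2k\rfloor-b$ with a large integer constant $b$. Then $t_j\le k$ and $k2^{-j}=O(\log k)$. By Lemma~\ref{lem:flags}, $k^{-C}q_j\le Q_k\le2q_j$.\qedhere
\end{enumerate}
\end{proof}

In the first case, the prolific components of the graphs $M_k$ form another orbit, which we call the \textbf{core}. It keeps the same index $k$. The theorem applies to the core as well, and then to the core of the core if there is one. Let $\ell_i(k)$ denote the $i$-fold iterate of $\log_2$.

\begin{corollary}\label{cor:logs}
Suppose that an orbit with rate $\rho_0$ has $r$ successive cores, with rates $\rho_1,\dots,\rho_r$. Then
\[
\log_2N_k=\binom k2+k\log_2\rho_0-\sum_{i=1}^r\ell_i(k)\log_2\frac{\rho_{i-1}}{\rho_i}+O\big(\ell_{r+1}(k)^2\big).
\]
If the graphs of the $r$th core are regular, the error term is $O(1)$.
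\end{corollary}
\begin{proof}
Let $Q^{(i)}_k$ be the normalised count of the $i$th core, with $Q^{(0)}_k=Q_k$. The first part of Theorem~\ref{thm:count} says that $Q^{(i-1)}_k\asymp(\rho_i/\rho_{i-1})^jQ^{(i)}_j$ for $j=\lfloor\log_2k\rfloor$. Apply this $r$ times. For the last factor, monotonicity and the first claim of Lemma~\ref{lem:flags} give $\log Q^{(r)}_t=O(\log^2t)$. If the $r$th core is regular, then $Q^{(r)}_t$ is constant.
\end{proof}

For example, let $F_0=K_4$. Obtain $F_r$ from $F_{r-1}$ by attaching new leaves until every old node has degree $2^r+2$. The orbit of $F_r$ has rate $2^{r-1}$, and its core is the orbit of $F_{r-1}$. Corollary~\ref{cor:logs} gives
\begin{gather*}
|V(L^k(F_1))|\asymp\frac{2^{\binom k2}}{k},\qquad
|V(L^k(F_2))|\asymp\frac{2^{\binom k2+k}}{k\log k},\\
|V(L^k(F_3))|\asymp\frac{2^{\binom k2+2k}}{k\log k\log\log k},
\end{gather*}
and so on. Logarithms of every depth therefore occur.

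\section{Further questions}

Theorem~\ref{thm:attract} gives an exponential rate for line spaces, while Theorem~\ref{thm:main} gives no rate for graphs. It would be useful to know the true order of $d_M(L^k(G),\Omega)$, and whether it depends on $G$. A related question concerns other operations that build a graph from small subgraphs of another, such as the total graph. Which of them have a single attracting limit?

We do not know whether taking successive cores must stop, either at regular graphs or at the second case of Theorem~\ref{thm:count}. A later core may first appear at a later index $k$, so comparing sizes does not settle this. If the process can continue for ever with decreasing rates, then a single finite graph has infinitely many non-zero terms in the expansion of Corollary~\ref{cor:logs}.

\end{document}
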